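# Finitely Many Contracts Are Optimal for Hierarchical Maneuver Scheduling at Almost Every Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contract-based hierarchical control, a planner chooses between fast, imprecise and slow, precise controller modes. A tube-based predictive controller then guarantees an error bound, the contract. The exact error tube depends on the whole mode history, so a finite list of contracts generally excludes some safe schedules. We ask whether this costs long-run performance. We consider linear systems with a fixed stabilizing gain and a finite graph of maneuvers, scheduled without feedback from the measured tracking error. We prove that the set of achievable long-run maneuver frequencies is a locally constant rational polytope, or empty, at every safety margin outside a compact set of Hausdorff dimension zero. At each such margin, one finite library of polytopic contracts is exactly optimal for all average maneuver rewards at once. A finite test certifies this. For a uniformly random margin, the probability that the test fails decays polynomially in the library size. A corridor example shows that the exceptional margins can be uncountable, and that they can admit no optimal finite library.

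## 1 Introduction

An autonomous vehicle can often trade speed for precision. Kögel, Ibrahim, Kallies and Findeisen [1] build this trade-off into a two-layer predictive scheme. Each controller mode has its own disturbance bound and a robustly invariant error set, its contract. The planner picks a mode and keeps the reference far enough from the constraints, and a cyclic horizon tube controller honors the contract.

In [1], each plan uses one mode and one contract over its whole horizon. A corridor too narrow for the invariant set of the fast mode therefore rules that mode out. But the error needs time to build up, so fast steps interrupted by slow ones may be safe. Exploiting this requires contracts that depend on the mode history, and there are infinitely many histories. *Do finitely many contracts suffice to reach the best long-run performance?*

Several lines of work come close to this question. Maneuver automata [2] and funnel libraries [3] compose finitely many references or tubes into safe plans. Symbolic models of incrementally stable switched systems [4] reach any positive precision, and recent mode sequences can serve as their states [5,6]. For our problem, such models give the optimum only after a small change of the safety margin. In predictive control, optimal periodic operation is usually a hypothesis [7], or the optimization is restricted to limit cycles [8]. In ergodic optimization, optimal orbits are periodic for typical rewards [9–11]. There the constraint set is fixed and the reward is perturbed, whereas our rewards are prescribed and a hard constraint moves.

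The closest result is due to Boyland, de Carvalho and Hall [12]. They show that the digit frequency set of β-expansions locks to a rational polytope on a collection of intervals of full measure. In our terms, this is the case of a strongly contracting scalar error, for which safety reduces to a lexicographic comparison. No such order is available for multivariable tubes, or even for scalar tubes with weak contraction.

We show that locking needs no order structure. It follows from exponential forgetting alone. For a fixed gain and finitely many maneuvers scheduled without error feedback, the paper makes three contributions.

1. We construct polytopic contracts with finite memory, which a cyclic horizon controller as in [1] can honor.
2. We prove that, outside a set of margins of Hausdorff dimension zero, they attain every long-run maneuver frequency that the exact tubes allow. The estimate is quantitative, and its constants depend on the plant only through a contraction rate and a scale factor.
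3. We show that exceptional margins occur, and that locking can hold while the set of safe schedules changes at every margin in an interval.

Section 2 states the problem. Section 3 describes both layers and proves the main theorem. Section 4 treats the corridor example, and Section 5 concludes.

*Notation.* The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and difference. On $\mathbb R^d$, both $|\cdot|$ and $\operatorname{dist}$ refer to the maximum norm. The cone over the empty set is $\{0\}$. For a word $\xi$ in an alphabet of $d$ letters, $\#\xi\in\mathbb Z^d$ counts the occurrences of each letter.

## 2 Problem Formulation

As in [1], the vehicle obeys
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k),$$
and the planner acts every $M$ steps.

**Assumption 1** (Modes and gain). There are finitely many modes $i$, each with polyhedra $\mathbb X_i,\mathbb U_i$ and a nonempty polytope $\mathbb W_i$. If $x(k)\in\mathbb X_i$ and $u(k)\in\mathbb U_i$, then $w(k)\in\mathbb W_i$. A gain $K$ is fixed such that $A_K=A+BK$ is Schur stable.

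*Safety margin:* Obstacles are described by a Lipschitz clearance function of $y$ that is nonnegative exactly outside them, for example the signed distance. Let $s_i(x,u)$ be the minimum of the clearance of $Cx$ and the slacks of all inequalities defining $\mathbb X_i$ and $\mathbb U_i$. We require $s_i\ge c$, where $c$ is the *safety margin*. The inequalities may be rescaled to weight them. Only $c\ge0$ has physical meaning, but the definitions below make sense for all real $c$.

*Maneuvers:* Let $\mathbb G$ be a group of translations $\tau$ with $A\tau=\tau$ that leave the state slacks and the clearance unchanged. Translations along a corridor are an example, and $\mathbb G=\{0\}$ is allowed.

**Assumption 2** (Finite maneuver graph). The planner walks on a finite directed graph with $d\ge2$ edges, called maneuvers. Loops and parallel edges are allowed. Each vertex $\nu$ carries a state $x_\nu$. A maneuver $a$ from $\nu$ to $\nu'$ carries a mode $i(a)$ and an input $u_a$, and its reference
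$$x_a(\ell)=A^\ell x_\nu+\sum_{j<\ell}A^jBu_a,\qquad 0\le\ell\le M,$$
satisfies $x_a(M)-x_{\nu'}\in\mathbb G$. The planner starts at a given vertex, with tracking error in a given nonempty polytope $Z^0$.

We suppress the accumulated translation, which affects no constraint.

*Tubes:* Let $\mathbb E_i(\ell)=\bigoplus_{j<\ell}A_K^j\mathbb W_i$, with $\mathbb E_i(0)=\{0\}$. For a nonempty compact error set $Z$, put
$$Z^{a,\ell}=A_K^\ell Z\oplus\mathbb E_{i(a)}(\ell),\qquad \Phi_a(Z)=Z^{a,M}.$$
The margin of maneuver $a$ started from $Z$ is
$$\mu(a,Z)=\min\big\{s_{i(a)}(x_a(\ell)+e,\;u_a+Ke):\ 0\le\ell<M,\ e\in Z^{a,\ell}\big\}.$$
It includes all inter-sample constraints. For a word $\xi$ of maneuvers, $\Phi_\xi$ is the composition of the maps $\Phi_a$ in temporal order.

A *path* is a finite walk from the start vertex, and a *schedule* is an infinite one. The last step of a path $\pi a$ has margin
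$$g(\pi a)=\mu(a,\Phi_\pi(Z^0)).$$
A schedule is *$c$-safe* if all its steps have margin at least $c$. The tube is thus propagated exactly, but it is not reset from measurements. This corresponds to planning without feedback in [1, Remark 1].

*Performance:* Let $R(c)$ be the closed convex hull of all limit points of $\#(a_0\cdots a_{k-1})/k$, over all $c$-safe schedules $a_0a_1\cdots$. This *frequency set* shrinks as $c$ grows. If maneuver $a$ earns the reward $r_a\in\mathbb R$, such as the distance traveled, the supremal long-run average reward is $\max_{f\in R(c)}r^\top f$.

*Contracts:* A *library* for margin $c$ is a finite directed graph with a root. Each node $\omega$ carries a vertex of the maneuver graph and a nonempty polytope $Z_\omega$, its contract. The root carries the start vertex, and its contract contains $Z^0$. Each arc $\omega\to\omega'$ is labeled by a maneuver $a$ between the corresponding vertices, and satisfies
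$$\Phi_a(Z_\omega)\subseteq Z_{\omega'},\qquad \mu(a,Z_\omega)\ge c.\tag{1}$$
The invariant contract of a mode in [1] is the case in which all nodes carry the same set.

By induction, the exact tube stays inside the contracts. Hence every infinite walk from the root spells a $c$-safe schedule. A walk splits into simple cycles and a remainder of bounded length. The frequency set of a library is therefore the convex hull of the frequency vectors of its reachable simple cycles (cf. [13]).

We call a library *exact* if its frequency set equals $R(c)$. If $R(c)\neq\emptyset$, an exact library attains the optimum for every reward, with an eventually periodic schedule.

## 3 Exact Scheduling with Finitely Many Contracts

Assumptions 1 and 2 are in force throughout.

### 3.1 Upper layer: contracts with finite memory

Choose $\lambda<1$ larger than the spectral radius of $A_K^M$, and put
$$\|e\|=\max_{k\ge0}\lambda^{-k}\|A_K^{Mk}e\|_\infty .$$
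Only finitely many $k$ matter, so the balls of this norm are polytopes. Moreover, $\|A_K^Me\|\le\lambda\|e\|$. Take a ball $\bar Z\supseteq Z^0$ centered at the origin, with radius $\bar\varrho>0$ so large that $\Phi_a(\bar Z)\subseteq\bar Z$ for all $a$.

In the Hausdorff metric, each $\Phi_a$ is $\lambda$-Lipschitz, and the maps $\mu(a,\cdot)$ have a common Lipschitz constant $L_\mu>0$. Set
$$\Lambda=2\bar\varrho L_\mu,\qquad \varepsilon_m=\Lambda\lambda^m,\qquad \hat g(\xi a)=\mu(a,\Phi_\xi(\bar Z)).$$
Every exact tube lies in $\bar Z$ at the planning instants. Thus, if a path $\pi$ ends in a word $\xi$ of length $m+1$, then
$$\hat g(\xi)\le g(\pi)\le\hat g(\xi)+\varepsilon_m.\tag{2}$$
In particular, the margins of two paths that share their last $m+1$ letters differ by at most $\varepsilon_m$.

For $m\ge1$, define $\mathcal L_m(c)$ as follows. The use of recent words as states follows [5].

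- The nodes are the paths $\pi$ of length less than $m$, with contracts $\Phi_\pi(Z^0)$, and the walks $\xi$ of length $m$, with contracts $\Phi_\xi(\bar Z)$. The root is the empty path.
- An arc labeled $a$ appends $a$ and keeps at most the last $m$ letters. It is present if $a$ continues the walk and $\mu(a,Z_\omega)\ge c$.

Let $R_m(c)$ be the frequency set of this graph.

**Proposition 1** (Approximation by finite memory). *The graph $\mathcal L_m(c)$ is a library with at most $d^{m+1}$ nodes. Its simple cycles have length at most $d^m$, and*
$$R(c+\varepsilon_m)\subseteq R_m(c)\subseteq R(c).\tag{3}$$

*Proof.* For a node $b\xi$ of length $m$, with first letter $b$, we have
$$\Phi_a(\Phi_{b\xi}(\bar Z))=\Phi_{\xi a}(\Phi_b(\bar Z))\subseteq\Phi_{\xi a}(\bar Z).$$
For shorter nodes, the inclusion in (1) follows from $Z^0\subseteq\bar Z$. So $\mathcal L_m(c)$ is a library, which gives the right inclusion in (3). It has at most $1+d+\dots+d^m$ nodes, and only those of length $m$ lie on cycles. By (2), every $(c+\varepsilon_m)$-safe schedule is spelled by a walk from the root. This gives the left inclusion. ∎

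### 3.2 Lower layer: honoring the contracts

Let $c\ge0$. Write $\mathbb X_i^c$ and $\mathbb U_i^c$ for the sets on which all state and input slacks, respectively, are at least $c$.

Suppose the planner is $\ell$ steps into an arc $\omega\to\omega'$ with label $a$ and mode $i$. The controller uses the cyclic horizon $L=M-\ell$. It minimizes a strictly convex quadratic cost subject to $z_0=x$, $z_{j+1}=Az_j+Bv_j$ and, for $0\le j<L$,
$$\begin{aligned}
&z_j\in\mathbb X_i^c\ominus\mathbb E_i(j),\qquad v_j\in\mathbb U_i^c\ominus K\mathbb E_i(j),\\
&C(z_j-x_a(\ell+j))\in CZ_\omega^{a,\ell+j}\ominus C\mathbb E_i(j),\\
&z_L-x_a(M)\in Z_{\omega'}\ominus\mathbb E_i(L).
\end{aligned}\tag{4}$$
It applies $u=v_0$. This is the controller of [1] with a time-varying contract. The proof below is the usual shifting argument [1,14].

**Proposition 2** (Recursive feasibility and safety). *Along every infinite walk from the root of a library for margin $c\ge0$, problem (4) remains feasible, and $s_i(x,u)\ge c$ at every step.*

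*Proof.* At $\ell=0$, suppose $e=x-x_a(0)\in Z_\omega$. Since $A_K^je\oplus\mathbb E_i(j)\subseteq Z_\omega^{a,j}$, condition (1) shows that
$$z_j=x_a(j)+A_K^je,\qquad v_j=u_a+KA_K^je$$
is feasible.

Whenever (4) is feasible, its constraints for $j=0$, together with (1), give $s_i(x,u)\ge c$. Hence $w\in\mathbb W_i$. We have $\mathbb E_i(j+1)=\mathbb E_i(j)\oplus A_K^j\mathbb W_i$. So if $L>1$, the sequences $z_{j+1}+A_K^jw$ and $v_{j+1}+KA_K^jw$ are feasible at the next step. If $L=1$, the last constraint puts the next error in $Z_{\omega'}$, and the argument restarts. ∎

### 3.3 Locking of the frequency set

By (3), finite memory loses nothing where $R$ is locally constant. Define
$$\mathcal B_\varepsilon=\{c:\ R(c-\varepsilon)\ne R(c+\varepsilon)\},\qquad \mathcal B=\bigcap_{\varepsilon>0}\mathcal B_\varepsilon .$$
Since $R$ is monotone, $\mathcal B$ is the set of margins at which $R$ is not locally constant.

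**Theorem 1** (Size of the exceptional set). *For every $\delta\in(0,1]$ there are $\kappa>0$ and $D\ge1$, depending only on $d,\lambda,\delta$, with the following property. For $0<\varepsilon\le\Lambda/D$, the set $\mathcal B_\varepsilon$ is covered by finitely many intervals $J$ with*
$$\sum_J(|J|/\Lambda)^\delta\le D\,(\varepsilon/\Lambda)^\kappa .$$
*In particular, $\mathcal B$ is compact and has Hausdorff dimension zero.*

The idea is to cut a safe schedule where it stays clear of the margin for a while, and to reassemble the pieces into cycles. These cycles may violate the margin slightly, but for most $c$ this does not change which count vectors are achievable. A stretch that cannot be cut at some scale must keep encoding the leading digits of $c$. This costs entropy, so for most $c$ it cannot happen at many scales at once.

Related uses of entropy across scales appear in [15]. Part 2 below resembles the proximity arguments of integer programming [16].

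*Proof.* Fix the constants
$$\theta=\min\Big\{\ln2,\ \frac{\delta\ln(1/\lambda)}{2d(d+1)}\Big\},\qquad q=\Big\lceil\frac{4d\ln d}{\theta}\Big\rceil,\qquad \eta=\frac{\theta}{2q^{d+1}},$$
$$T=\lfloor(\ln d)/\eta\rfloor+1,\qquad Q=q^{(d+2)T}.$$
Note that $q\ge8$. Let $m$ be an integer so large that $\lambda^m\le1/2$ and $d^{m-1}\ge2Qm$. The *scales* are the numbers $q^im$ with $0\le i\le(d+2)T$. Among them we single out
$$m_1=m,\qquad n_j=q^{d+1}m_j,\qquad m_{j+1}=qn_j\quad(1\le j\le T),\qquad N=m_{T+1}=Qm.$$

Let $\Gamma(c)$ be the cone over $R(c)$. Given $c$ and a scale $k$, let $I_k$ be the cone over $R_k(c+\varepsilon_k)$. By Proposition 1, $I_k$ is generated by finitely many integer vectors of norm at most $d^k$, and
$$\Gamma(c+2\varepsilon_k)\subseteq I_k\subseteq\Gamma(c+\varepsilon_k).\tag{5}$$
For scales $k<k'$ we have $2\varepsilon_{k'}\le\varepsilon_k$, so $I_k\subseteq I_{k'}$.

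The proof has five parts.

**1) Resonant margins.** Call $c$ *resonant at scale $k$* if there are $b,p_1,\dots,p_d\in\mathbb Z^d$, all of norm at most $e^{\theta k}$, such that
$$b+\operatorname{cone}(p_1,\dots,p_d)$$
meets $\Gamma(c-2\varepsilon_k)$ but does not meet $\Gamma(c+2\varepsilon_k)$.

Fix these vectors. The set of $c'$ for which the translated cone meets $\Gamma(c')$ is closed downward, and a resonant $c$ lies within $2\varepsilon_k$ of its supremum. The margins resonant at scale $k$ are therefore covered by at most
$$(3e^{\theta k})^{d(d+1)}\ \text{ intervals of length }4\varepsilon_k.\tag{6}$$

**2) Removing small violations.** Suppose $c$ is not resonant at any scale. We claim that, for $1\le j\le T$,
$$\chi\in\mathbb Z^d\cap\Gamma(c-2\varepsilon_{n_j}),\quad \operatorname{dist}(\chi,I_{m_j})\le d^{2m_j}\quad\Longrightarrow\quad\chi\in I_{n_j}.\tag{7}$$

Write $h=m_j$. By Carathéodory's theorem,
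$$\chi=\chi_0+\sum_{i=1}^d\alpha_ip_i,$$
where $|\chi_0|\le d^{2h}$, $\alpha_i\ge0$, and each $p_i$ is zero or a generator of $I_h$.

The $d+1$ intervals $(e^{\theta k/2},e^{\theta qk/2}]$, for $k=qh,q^2h,\dots,q^{d+1}h$, are disjoint. Choose $k$ whose interval contains no $\alpha_i$. Put
$$S=\{i:\alpha_i>e^{\theta qk/2}\},\qquad b=\chi-\sum_{i\in S}\lfloor\alpha_i\rfloor p_i\in\mathbb Z^d .$$
Since $\theta k/2\ge4h\ln d$, we have $|p_i|\le d^h\le e^{\theta k}$ and
$$|b|\le d^{2h}+d^{h+1}e^{\theta k/2}\le e^{\theta k}.$$

The set $b+\operatorname{cone}(p_i:i\in S)$ contains $\chi$. As $k\le n_j$, it meets $\Gamma(c-2\varepsilon_k)$. As $c$ is not resonant, it also meets $\Gamma(c+2\varepsilon_k)\subseteq I_k$. Hence $b$ is a nonnegative combination of generators of $I_k$ and of the vectors $-p_i$, $i\in S$.

Choose such a combination of linearly independent vectors. These vectors and $b$ are integer and have norm at most $d^k$. By Cramer's rule, applied to a nonsingular square submatrix, every coefficient is at most $d!\,d^{dk}\le d^{2dk}$. Thus
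$$b+\sum_{i\in S}\beta_ip_i\in I_k\qquad\text{with }0\le\beta_i\le d^{2dk}.$$
The choice of $q$ gives $e^{\theta qk/2}\ge d^{2dk}$, and the right side is an integer. So $\lfloor\alpha_i\rfloor\ge\beta_i$ for $i\in S$, and
$$\chi=\Big(b+\sum_{i\in S}\beta_ip_i\Big)+\sum_{i\in S}(\lfloor\alpha_i\rfloor-\beta_i)p_i\in I_k+I_h\subseteq I_{n_j}.$$
This proves (7).

**3) Saturated margins.** Say that a word *marks $c$ at level $j$* if it contains $m_j+1$ consecutive letters $\xi$ with $|\hat g(\xi)-c|\le2\varepsilon_{m_j}$.

Call $c$ *saturated* if some word of length $2n_T$ has the following property. For every $j\le T$, when the word is split into consecutive blocks of length $2n_j$, each block marks $c$ at level $j$.

We claim that the saturated margins are covered by $T$ families of intervals, where the $j$-th family has at most
$$200\,n_je^{2\theta m_j}\ \text{ intervals of length at most }\varepsilon_{m_j}.\tag{8}$$

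The *cells* of level $j\ge1$ are the half-open dyadic intervals with length in $(\varepsilon_{m_j}/2,\varepsilon_{m_j}]$. The only cell of level $0$ is $\mathbb R$. Each cell of level $j\geq1$ lies in one parent cell of level $j-1$. An interval of length $4\varepsilon_{m_j}$ meets at most $10$ cells of level $j$.

Let $\mathcal W(\mathbb R)$ be the alphabet. For a cell $J$ of level $j$ with parent $J'$, let $\mathcal W(J)$ be the set of words of length $2n_j$ that are concatenations of words in $\mathcal W(J')$ and mark some point of $J$ at level $j$. Call $J$ *light* if
$$|\mathcal W(J)|\le\exp\big(2n_j(\ln d-j\eta)\big),$$
and *heavy* otherwise. The cell $\mathbb R$ counts as light.

A light parent of level $j-1$ provides at most $\exp(2n_j(\ln d-(j-1)\eta))$ concatenations of length $2n_j$. Each of them belongs to $\mathcal W(J)$ for at most $20n_j$ cells $J$. Hence a light parent has at most
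$$20n_je^{2\eta n_j}=20n_je^{\theta m_j}$$
heavy children.

Only parents with nonempty $\mathcal W$ have heavy children. For $j=1$ there is one parent. For $j\ge2$, such a parent lies within $2\varepsilon_{m_{j-1}}$ of a value of $\hat g$ on a word of length $m_{j-1}+1$. So there are at most $10d^{m_{j-1}+1}\le10e^{\theta m_j}$ of them. Thus (8) bounds the number of heavy cells of level $j$ with a light parent.

Now let $c$ be saturated. By induction on $j$, the blocks of length $2n_j$ of the witnessing word belong to $\mathcal W(J)$, where $J$ is the level-$j$ cell containing $c$. In particular, $\mathcal W(J)$ is nonempty at level $T$. Since $T\eta>\ln d$, that cell is heavy. The first heavy cell containing $c$ has a light parent, which proves the claim.

**4) Cutting and reassembling.** Suppose $c$ is neither saturated nor resonant at any scale. We show that $c\notin\mathcal B_{\varepsilon_N}$.

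Fix a $(c-\varepsilon_N)$-safe schedule $a_0a_1\cdots$ and write $g_k=g(a_0\cdots a_k)$. For $1\le j\le T$, call a time $t\ge N$ a *cut of level $j$* if
$$g_k\ge c+\varepsilon_{m_j}\qquad\text{for }t\le k<t+n_j .$$
Its *anchor* is the word $a_{t-m_j}\cdots a_{t-1}$.

Let $t<t'$ be cuts of level $j$, and let $\pi$ be any path ending in the anchor of $t$. Then $\pi a_t\cdots a_{t'-1}$ is a path ending in the anchor of $t'$. Every appended step $a_k$ has margin at least $c-2\varepsilon_{n_j}$. Indeed, the new path up to $a_k$ shares its last $m_j+k-t+1$ letters with $a_0\cdots a_k$. By (2), the margin is therefore at least

- $g_k-\varepsilon_{m_j}\ge c$, if $k<t+n_j$;
- $g_k-\varepsilon_{n_j}\ge c-2\varepsilon_{n_j}$, if $k\ge t+n_j$.

Regard each piece of the schedule between consecutive cuts of level $j$ as an arc between their anchors. Take a closed walk of such arcs. Follow the original schedule up to the start of its first piece, and then repeat the closed walk forever. The result is a $(c-2\varepsilon_{n_j})$-safe schedule. Hence
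$$\text{the total count vector of a closed walk of level-}j\text{ pieces lies in }\Gamma(c-2\varepsilon_{n_j}).\tag{9}$$

We now prove the following statement by induction on $j=0,\dots,T$.

> If $N\le t_0<t_1$ and no time strictly between $t_0$ and $t_1$ is a cut of level greater than $j$, then
> $$\operatorname{dist}\big(\#(a_{t_0}\cdots a_{t_1-1}),\,I_{m_{j+1}}\big)\le d^{m_{j+1}-1}.\tag{10}$$

*Base case.* Let $j=0$, and suppose $t_1-t_0\ge2n_T$. For $1\le i\le T$, split the first $2n_T$ letters into blocks of length $2n_i$. The midpoint $t$ of a block is not a cut of level $i$. So some $k\in[t,t+n_i)$ satisfies
$$c-\varepsilon_N\le g_k<c+\varepsilon_{m_i}.$$
The word $a_{k-m_i}\cdots a_k$ lies in the block. By (2), its $\hat g$-value is within $2\varepsilon_{m_i}$ of $c$. Thus $c$ is saturated, a contradiction. Therefore $t_1-t_0<2n_T\le d^{m-1}$, and (10) holds because $0\in I_m$.

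*Induction step.* Let $j\ge1$. Split the word at all cuts of level $j$ strictly between $t_0$ and $t_1$. By the induction hypothesis, the count vector of each piece is within $d^{m_j-1}$ of $I_{m_j}$.

The pieces other than the first and last form a walk on at most $d^{m_j}$ anchors. Decompose this walk into simple cycles and a simple path. Each simple cycle has at most $d^{m_j}$ pieces. Distance to a convex cone is subadditive, so the count vector of the cycle is within $d^{2m_j}$ of $I_{m_j}$. By (9) and (7), it lies in $I_{n_j}$.

The simple path and the two outer pieces make up at most $d^{m_j}+1$ pieces. Their total count vector is within
$$(d^{m_j}+1)d^{m_j-1}\le d^{2m_j}\le d^{m_{j+1}-1}$$
of $I_{m_j}$. Both $I_{m_j}$ and $I_{n_j}$ are contained in $I_{m_{j+1}}$, so (10) follows.

*Conclusion.* For $j=T$, the condition on cuts is vacuous. So $\#(a_N\cdots a_{t-1})$ stays within $d^{N-1}$ of $I_N$ for all $t>N$. Dividing by $t$ shows that every limit frequency of the schedule lies in the closed cone $I_N\subseteq\Gamma(c+\varepsilon_N)$. Its entries sum to one, so it lies in $R(c+\varepsilon_N)$. The schedule was arbitrary, and therefore $R(c-\varepsilon_N)=R(c+\varepsilon_N)$.

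**5) The covering.** By Part 4, the intervals in (6) and (8) cover $\mathcal B_{\varepsilon_N}$. Let $D_1,D_2$ denote constants depending only on $d,\lambda,\delta$.

Each scale $k$ contributes at most $D_1e^{\theta d(d+1)k}$ intervals of length at most $4\Lambda\lambda^k$. The choice of $\theta$ gives $e^{\theta d(d+1)k}\le\lambda^{-\delta k/2}$. There are $(d+2)T+1$ scales, each at least $m$, so
$$\sum_J(|J|/\Lambda)^\delta\le D_2\lambda^{\delta m/2}.$$

For small $\varepsilon/\Lambda$, take the largest $m$ with $\varepsilon_{Qm}\ge\varepsilon$. This $m$ satisfies our two size conditions, and $\mathcal B_\varepsilon\subseteq\mathcal B_{\varepsilon_{Qm}}$. Since $\lambda^{Q(m+1)}<\varepsilon/\Lambda$, the stated bound holds with $\kappa=\delta/(2Q)$.

Finally, $\mathcal B$ is closed by its definition and bounded by the covering. Letting $\varepsilon\to0$ shows that its $\delta$-dimensional Hausdorff measure vanishes for every $\delta\in(0,1]$. ∎

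**Corollary 1** (Exactness and its certificate).

1. *If $\varepsilon_m<\operatorname{dist}(c,\mathcal B)$, then $\mathcal L_m(c)$ is exact. On each component of $\mathbb R\setminus\mathcal B$, the set $R(c)$ is a constant polytope with rational vertices, possibly empty.*
2. *For every $c$, the test $R_m(c)=R_m(c-\varepsilon_m)$ certifies that $\mathcal L_m(c)$ is exact. For $c\notin\mathcal B$, the test succeeds for all large $m$.*
3. *Let $c$ be uniformly distributed on an interval of length $\ell_0$, and take $D,\kappa$ from Theorem 1 with $\delta=1$. If $\lambda^m\le1/D$, the test fails with probability at most $D(\Lambda/\ell_0)\lambda^{\kappa m}$. This is a negative power of the size bound $d^{m+1}$, up to a constant factor.*

*Proof.* Applying (3) at $c$ and at $c-\varepsilon_m$ gives
$$R(c+\varepsilon_m)\subseteq R_m(c)\subseteq R(c)\subseteq R_m(c-\varepsilon_m)\subseteq R(c-\varepsilon_m).$$
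So a successful test implies exactness, and the test succeeds whenever $c\notin\mathcal B_{\varepsilon_m}$. A locally constant map is constant on intervals, which gives the first two statements. The third is Theorem 1 with $\delta=1$. ∎

For a single reward, it suffices to compare the maximum cycle means of the reachable parts of the two graphs. Karp's algorithm [17] computes them in time polynomial in the graph size.

**Remark 1** (Beyond linear tubes). Theorem 1 holds for every real function $g$ on the paths of a finite graph such that paths sharing their last $m+1$ letters have values within $\Lambda\lambda^m$. To see this, define $\hat g(\xi)$ as the infimum of $g$ over the paths ending in $\xi$, and arbitrarily if there are none. Test the arcs of $\mathcal L_m(c)$ with $g$ at the short nodes and with $\hat g$ at the others. Then (2) and Proposition 1's bounds hold, and the proof uses nothing else.

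**Remark 2** (Size of the constants). The exponent $\kappa$ obtained here is extremely small. Theorem 1 is not a practical estimate of the memory needed. The test in Corollary 1 does not involve $\kappa$ or $D$.

## 4 Corridor Example

Consider a planar vehicle with $A=B=C=I_2$ in the corridor $|x_2|\le1$, without further obstacles. Let $M\ge2$, $\gamma=2^{-1/M}$ and $K=(\gamma-1)I_2$, so that $A_K^M=I_2/2$. The modes are:

| Mode | Speed $\bar u_i$ | Invariant error radius $\rho_i$ |
|---|---|---|
| slow | 1 | 0 |
| medium | 4 | 1/4 |
| fast | 7 | 1 |

Their input and disturbance sets are
$$\mathbb U_i=\{|u_1|\le\bar u_i+2,\ |u_2|\le2\},\qquad \mathbb W_i=\{0\}\times(1-\gamma)[-\rho_i,\rho_i].$$
The maneuver graph has one vertex, at the origin, and one loop per mode, with input $(\bar u_i,0)$. We take $\mathbb G=\mathbb R\times\{0\}$ and $Z^0=\{0\}$.

At planning instant $k$ the tube is $\{0\}\times[-\varrho_k,\varrho_k]$, where
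$$\varrho_0=0,\qquad \varrho_{k+1}=\tfrac12(\varrho_k+\rho_{i(a_k)}).$$
The inter-sample radii lie between $\varrho_k$ and $\varrho_{k+1}$, and the input slacks are at least $1$. So a schedule is $c$-safe exactly when $\varrho_k\le1-c$ for all $k$.

The first result shows that the exceptional set cannot be dropped, or replaced by a countable set. It rests on the classical extremal property of Sturmian words; see, for example, [18].

**Proposition 3** (Margins without an exact library). *Allow only the slow and fast maneuvers, and put*
$$\psi(\phi)=\sum_{j\ge1}2^{-j-1}\lceil j\phi\rceil,\qquad 0\le\phi\le1.$$
*At the margin $c=1-\psi(\phi)$, some safe schedule is fast for a fraction $\phi$ of its steps. If $\phi$ is irrational, every library for this margin achieves a strictly smaller fraction. In particular, $\mathcal B$ is uncountable.*

*Proof.* Let $\sigma_k=1$ if step $k$ is fast and $\sigma_k=0$ otherwise, including for $k<0$. Put $S_j(k)=\sigma_{k-1}+\dots+\sigma_{k-j}$. Then
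$$\varrho_k=\sum_{j\ge1}2^{-j}\sigma_{k-j}=\sum_{j\ge1}2^{-j-1}S_j(k).$$
The schedule $\sigma_k=\lfloor(k+1)\phi\rfloor-\lfloor k\phi\rfloor$, $k\geq0$, has $S_j(k)\le\lceil j\phi\rceil$. So it is $c$-safe, with fraction $\phi$.

Now take an eventually periodic schedule with fraction $\phi'$. The function $k\mapsto\sum_{i<k}\sigma_i-k\phi'$ is eventually periodic. Let $k$ run through a phase at which its periodic part is maximal. For each fixed $j$ and all large such $k$, we have $S_j(k)\ge j\phi'$, and hence $S_j(k)\ge\lceil j\phi'\rceil$. Therefore $\sup_k\varrho_k\ge\psi(\phi')$.

The function $\psi$ is strictly increasing, so $c$-safety forces $\phi'\le\phi$. The best fraction in a library is rational and is attained by an eventually periodic schedule. It is thus smaller than an irrational $\phi$. By Corollary 1, these margins all lie in $\mathcal B$, and they are distinct. ∎

The same example shows the benefit of contracts with memory. For $c>0$, no invariant contract of the fast mode fits into the corridor, so with these two modes a single-mode plan has speed $1$. On the other hand,
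$$1-\psi(1-1/n)=\sum_{j\ge1}2^{-j-1}\lfloor j/n\rfloor=\frac1{2^n-1}.$$
At $c=1/31$, four out of five steps can therefore be fast, for an average speed of $29/5$.

The second result shows that Theorem 1 is not a consequence of any stability of the safe schedules themselves.

**Proposition 4** (The safe schedules do not lock). *With all three maneuvers, distinct margins in $[3/8,1/2]$ have distinct sets of safe schedules. For all but countably many of these margins, no library spells all safe schedules.*

*Proof.* Using slow and medium steps, $\varrho_k$ can reach any dyadic rational $\varrho\in[0,1/4)$ while staying below $1/4$. Follow this by one fast step and then by slow steps forever. The resulting schedule is $c$-safe exactly when $c\le(1-\varrho)/2$. These thresholds are dense in $[3/8,1/2]$, which gives the first statement. The second follows because there are only countably many finite labeled rooted graphs. ∎

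At almost every margin in this interval, each finite library therefore excludes some safe schedules. By Corollary 1, a large enough library still loses no long-run performance.

## 5 Conclusions and outlook

For a fixed gain and a finite maneuver graph scheduled without error feedback, finitely many polytopic contracts are exactly optimal at all safety margins outside a compact set of Hausdorff dimension zero. One library serves all average maneuver rewards, its exactness can be certified, and a cyclic horizon tube controller implements it. The exceptional set can be uncountable.

Two extensions remain open. A planner that resets the tube from measurements plays a game against the disturbance. The reassembly in Part 4 does not apply directly to that game, because the planner cannot choose which pieces are repeated. With a continuum of planner inputs, the reward can vary continuously with the margin, so a different formulation is needed. It would also be useful to find realistic values of $\kappa$ for specific classes of vehicles.
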